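# Bellman Calibration at Long Horizons: Isotonic Inconsistency and Minimax Rates by Multiscale Stitching

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic Bellman calibration repairs an occupancy-ratio estimate by alternating an empirical adjoint Bellman update with isotonic regression. Its most favorable case is an initial estimate that ranks state–action pairs correctly, so that only a monotone transformation remains to be learned. We ask how long a horizon a correct ranking can support. Let $H=(1-\gamma)^{-1}$ be the effective horizon and $n$ the number of transitions. We first show that the isotonic recursion converts sampling noise into a bias that accumulates. On well-covered finite problems with an arbitrarily accurate input, every iterate has error at least of order $\min\{1,H^{1/2}n^{-1/3}\}$. The method is therefore inconsistent at $H\asymp n^{2/3}$ under every stopping rule. We then show that the minimax $L^1$ rate is $(H/n)^{1/3}$ for all horizons up to $n$ divided by a power of $\log n$. The upper bound uses multiscale stitching, which replays logged transitions without replacement, matching their ranks at random dyadic resolutions. It converts $n$ off-policy transitions into order $n/H$ nearly independent draws from nearly the target occupancy, with no condition on the dynamics. A linear program then gives weights with minimax accuracy and $L^1$ Bellman calibration error of order $n^{-1/3}$. The guarantees extend to imperfect rankings through an oracle inequality.

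## 1 Introduction

The discounted occupancy ratio converts averages over offline data into averages under a target policy. A fitted ratio may order state–action pairs well while getting their magnitudes wrong. To correct the magnitudes, van der Laan and Kallus (2026a) propose *isotonic Bellman calibration*, which runs fitted occupancy-ratio evaluation (FORE) over nondecreasing transformations of the initial estimate. When some such transformation recovers the true ratio, their Theorem 5.2 gives an $L^1$ error of order $Hn^{-1/3}$, up to logarithms and regularity constants.

This is the usual isotonic rate when the discount is fixed. However, the bound is uninformative once $H$ reaches $n^{1/3}$, and long horizons are the main reason for using occupancy ratios. On-policy simulation offers a very different benchmark. A rollout of mean length $H$ yields one draw from the target occupancy, so $n$ simulated transitions yield about $n/H$ draws. These determine a monotone density to accuracy $(H/n)^{1/3}$.

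We ask whether a correct ranking makes off-policy transitions this informative, and whether the isotonic recursion extracts the information. The ranking says nothing directly about the dynamics: pairs with adjacent ranks may have unrelated successors and values. Nevertheless, the answer to the first question is yes. The answer to the second is no.

**Contributions.** We prove three results.

1. We establish **long-horizon inconsistency of isotonic Bellman calibration**. Its error can be of order at least $\min\{1,H^{1/2}n^{-1/3}\}$ at all iterations simultaneously, both for the ratio and for a fixed policy value.

2. We introduce **multiscale stitching**, which reduces off-policy calibration to sampling from the target occupancy. It requires no mixing, smoothing, completeness, or lower bound on the ratio.

3. We determine the **minimax rates** under a correct ranking and attain the ratio rate with approximately Bellman-calibrated weights.

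The table summarizes the results for a bounded, correctly ranked ratio, omitting logarithms.

| | Ratio error | Value error | Error is of constant order at |
|---|---|---|---|
| Isotonic recursion, known upper bound | $Hn^{-1/3}$ | $Hn^{-1/3}$ | $H=n^{1/3}$ |
| Isotonic recursion, our lower bound | $H^{1/2}n^{-1/3}$ | $H^{1/2}n^{-1/3}$ | $H=n^{2/3}$ |
| Minimax rate, attained by stitching | $(H/n)^{1/3}$ | $(H/n)^{1/2}$ | $H=n$ |

### 1.1 Related work

**Occupancy-ratio estimation.** Balance equations for occupancy ratios underlie the estimators of Liu et al. (2018), Nachum et al. (2019), and Uehara et al. (2020), whose guarantees involve a sufficiently rich critic class. FORE needs only approximation of the ratio itself (van der Laan and Kallus, 2026b). Its KL bound multiplies approximation error by $H$ and statistical error by $H^2$. Li and Jiang (2026) obtain dimension-free guarantees for a reweighting method under value-function realizability, which we do not assume. The $\sqrt{H/n}$ scaling of normalized value error is familiar from tabular problems (Azar et al., 2013). Our minimax lower bound combines their type of slowly absorbing chain with the classical staircase construction for monotone densities (Birgé, 1987).

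**Calibration and isotonic regression.** The closest work is van der Laan and Kallus (2026a), whose estimator and sampling model we study. Bellman calibration of value predictions is developed by van der Laan and Kallus (2025) and Morimura (2026). The gap between an empirical distribution function and its concave majorant is one-sided and, under strict curvature, of order $n^{-2/3}$ up to logarithms (Kiefer and Wolfowitz, 1976). Our counterexample shows that a gap of this kind can accumulate over a Bellman recursion. The effect resembles maximization bias in Q-learning (Thrun and Schwartz, 1993), although here the policy is fixed.

**Replaying transitions.** Fonteneau et al. (2010) assemble artificial trajectories from nearby unused transitions, assuming Lipschitz dynamics, rewards, and policies. Mandel et al. (2016) replay transitions from queues in discrete problems. We borrow sampling without replacement from these papers. Our additions are the random matching resolution and an analysis that uses regularity of the occupancy ratio alone. The proof also draws on two known ideas. Aggregation weighted by an invariant distribution preserves that distribution, as exploited by Van Roy (2006). Escape probabilities of nonreversible chains can be bounded through symmetrized Dirichlet forms (see Gaudillière and Landim, 2014).

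## 2 Occupancy ratios and monotone post-processing

### 2.1 Discounted occupancy and Bellman balance

Let $\nu$ be the offline state–action distribution, $\mu_0$ the target initial distribution, and $P_\pi$ the target policy's transition kernel on state–action pairs. The normalized discounted occupancy is the probability measure satisfying

$$
\mu_\pi=(1-\gamma)\mu_0+\gamma\mu_\pi P_\pi. \tag{1}
$$

We assume $\mu_\pi\ll\nu$ and write $w_\pi=d\mu_\pi/d\nu$. The value of a reward $r$ is $V_\pi(r)=\int r\,d\mu_\pi$.

We observe $n$ i.i.d. transitions $(X_i,X_i^+)$, with $X_i\sim\nu$ and $X_i^+\sim P_\pi(\cdot\mid X_i)$. We also observe an independent i.i.d. sample $X_{0,1},\dots,X_{0,n}\sim\mu_0$. The initial ratio estimate is a fixed real-valued function $s$, which we call the *score*.

For a weight function $\omega$ and a bounded test function $g$, define the imbalance

$$
\mathcal I(\omega,g)=\mathbb E\big[\omega(X)\{g(X)-\gamma g(X^+)\}\big]-(1-\gamma)\int g\,d\mu_0 .
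$$

By (1), $\mathcal I(w_\pi,g)=0$. The $L^1$ Bellman calibration error is

$$
\mathrm{Cal}_1(\omega)=\sup_{\|g\|_\infty\le1}|\mathcal I(\omega,g\circ\omega)|,
$$

where now $g:\mathbb R\to\mathbb R$. This is the $L^1$ counterpart of the $L^2$ error studied by van der Laan and Kallus (2026a).

### 2.2 Correct and approximate rankings

For $B\ge1$, let

$$
\mathcal V_B=\{\theta\circ s:\ \theta:\mathbb R\to[0,B]\text{ is nondecreasing}\}.
$$

At a given discount, $\mathcal M_B$ denotes the set of problems $(\nu,\mu_0,P_\pi,s)$ with $w_\pi\in\mathcal V_B$. For an arbitrary problem, the approximation error is

$$
\varepsilon_B=\inf_{v\in\mathcal V_B}\int\phi(w_\pi,v)\,d\nu,
\qquad \phi(a,b)=a\log(a/b)-a+b .
$$

Throughout, $\|\cdot\|_1$ is the $L^1(\nu)$ norm. The positive constants $c$ and $C$ are universal and may change between occurrences. "Large $n$" means $n$ above a universal threshold.

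## 3 Isotonic Bellman calibration at long horizons

### 3.1 A lower bound for every stopping rule

Let $\widehat\omega^{(K)}$ be the $K$th iterate of Algorithm 1 of van der Laan and Kallus (2026a), which starts from $\widehat\omega^{(0)}\equiv1$. We need only its form on a finite space in which scores are distinct and every state is observed.

Order the states by score. Let $a_i$, $b_i$, and $c_{ij}$ be the empirical frequencies of source state $i$, initial state $i$, and transition $i\to j$. By Appendix A of that paper, $\widehat\omega^{(K+1)}=\mathcal U\widehat\omega^{(K)}$, where

$$
\mathcal U\omega=\Pi y(\omega),\qquad
y_j(\omega)=\frac{(1-\gamma)b_j+\gamma\sum_i\omega_ic_{ij}}{a_j}, \tag{2}
$$

and $\Pi$ is least-squares isotonic regression with weights $a_j$.

**Theorem 3.1 (Long-horizon inconsistency).** *There is a sequence $\delta_n\to0$ with the following property. For large $n$ and every $H\ge\log^3n$, there are a finite problem in $\mathcal M_2$ and a reward $r$ with $\|r\|_\infty\le1$ such that, with probability at least $1-\delta_n$, simultaneously for all $K\ge0$,*

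$$
\min\Big\{\|\widehat\omega^{(K)}-w_\pi\|_1,\ \ \frac1n\sum_{i=1}^n\widehat\omega^{(K)}(X_i)r(X_i)-V_\pi(r)\Big\}
\ge c\min\{1,H^{1/2}n^{-1/3}\}.
$$

*In this problem, $\nu P_\pi=\nu$ and $1/2\le w_\pi\le3/2$. The score can be taken arbitrarily close to $w_\pi$ in supremum norm.*

Thus, calibration can introduce constant error into an almost exact input, despite good coverage and a correct ranking. Even a stopping rule that knows $w_\pi$ cannot prevent this. The proof is in Appendix A.

### 3.2 Accumulation of rectified noise

The example consists of symmetric random walks on disjoint paths, with $w_\pi$ constant on each path. Let $u_j$ and $d_j$ be the empirical frequencies of the moves $j\to j+1$ and $j+1\to j$. We show that the fixed point $z$ of (2) satisfies

$$
d_j(z_{j+1}-z_j)=\Big[(u_j-d_j)z_j-\frac{T_j}{H-1}\Big]_+, \tag{3}
$$

where $T_j=\sum_{i>j}(a_iz_i-b_i)$ is summed within the path.

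The noise $u_j-d_j$ is symmetric, but the positive part retains only its upward fluctuations. The restoring term $T_j/(H-1)$ is weak on paths shorter than $\sqrt H$. With about $n^{1/3}$ states in total, each edge adds an increment of order $n^{-1/3}$, and about $\sqrt H$ increments accumulate.

## 4 Bellman calibration by multiscale stitching

Our procedure propagates the dynamics first and imposes monotonicity once, at the end.

### 4.1 Sampling from the target occupancy

Attach an independent uniform label to every sampled point, and order points by score and then by label. This leaves the occupancy ratio unchanged and removes ties under $\nu$.

Let $J=2^L$ be the largest power of two not exceeding $n/\log^4n$. Use the first $n_1=\lfloor n/2\rfloor$ source points to divide the ordered space into $J$ intervals, cutting at ranks $\lfloor jn_1/J\rfloor$ for $1\le j<J$. These intervals are the leaves of a dyadic tree, in which a node of height $h$ is a union of $2^h$ consecutive leaves. Set

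$$
p_h=2^{-h-1}\quad(0\le h<L),\qquad p_L=2^{-L},\qquad
M=\max\Big\{1,\Big\lfloor\frac{n}{640BH}\Big\rfloor\Big\}.
$$

> **Algorithm 1: Multiscale stitching**
>
> 1. For each $i>n_1$, draw an independent height from $p$. Append $(X_i,X_i^+)$ to the queue of the node of that height containing $X_i$.
> 2. For $j=1,\dots,M$, set $Y\leftarrow X_{0,j}$ and repeat the following steps until $\widehat Z_j$ is assigned.
>    - Draw a fresh height from $p$. Let $D$ be the node of that height containing $Y$.
>    - If the queue of $D$ is empty, set $\widehat Z_j\leftarrow Y$.
>    - Otherwise, remove its first entry $(X,X^+)$. With probability $1-\gamma$, set $\widehat Z_j\leftarrow X$. With the remaining probability, set $Y\leftarrow X^+$.
> 3. Return $\widehat Z_1,\dots,\widehat Z_M$.

We estimate a policy value by $\widehat V(r)=M^{-1}\sum_jr(\widehat Z_j)$.

The random height addresses a conflict that arises at a single resolution. Matching within $J$ bins gives a bias bound of order $H/J$, which calls for $J\gg H$. But a walk may spend $H$ steps in one bin, which holds only about $n/J$ transitions. These two requirements are incompatible beyond $H\asymp\sqrt n$. With geometric heights, every level of the tree contributes the same bias bound, so the total grows by only a logarithmic factor. The occasional coarse matches make it unlikely that a walk uses any queue more than $O(\log^2n)$ times.

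### 4.2 From synthetic draws to calibrated weights

Assume $H\le n$. For $1\le t\le n^{1/3}$, take the level of the tree with $2^{\lceil\log_2t\rceil}$ nodes. Let $\mathcal P(t)$ be the partition of $\mathbb R$ into the scores of its cut points, as singletons, and the remaining open intervals. Put

$$
\mathcal P_0=\mathcal P\big((n/H)^{1/3}\big),\qquad \mathcal P_1=\mathcal P(n^{1/3}).
$$

Write $\mathbf 1_I(x)=\mathbf 1\{s(x)\in I\}$, and let $\mathbb P_2$ denote the average over transitions with $i>n_1$. Define

$$
\widehat F(\omega)=\sum_{I\in\mathcal P_0}\Big|\mathbb P_2[\omega(X)\mathbf 1_I(X)]-\frac1M\sum_{j=1}^M\mathbf 1_I(\widehat Z_j)\Big|,
$$

$$
\widehat R(\omega)=\sum_{I\in\mathcal P_1}\Big|\mathbb P_2\big[\omega(X)\{\mathbf 1_I(X)-\gamma\mathbf 1_I(X^+)\}\big]-\frac{1-\gamma}n\sum_{j=1}^n\mathbf 1_I(X_{0,j})\Big|.
$$

The *stitched calibrator* $\widehat\omega_{\rm st}$ minimizes

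$$
H^{-1/3}\widehat F(\omega)+\widehat R(\omega) \tag{4}
$$

over those $\omega\in\mathcal V_B$ that are constant on each cell of $\mathcal P_1$. This is a linear program with $O(n^{1/3})$ variables. The first term fits the synthetic draws, and the second promotes Bellman balance.

## 5 Finite-sample guarantees for multiscale stitching

### 5.1 Reduction to independent sampling

Call the tree *balanced* if every leaf has $\nu$-mass in $[1/(2J),2/J]$. Set

$$
\Delta=H\Big(\varepsilon_B+\frac{B\log^5n}{n}\Big),
\qquad
\tau=\begin{cases}\Delta,&w_\pi\in\mathcal V_B,\\ \sqrt\Delta,&\text{otherwise.}\end{cases}
$$

**Theorem 5.1 (Synthetic target sample).** *For large $n$, every $B\ge1$, and every problem, the tree is balanced with probability at least $1-1/n$. Conditional on a balanced tree, the output of Algorithm 1 can be coupled with i.i.d. variables $Z_1,\dots,Z_M$, with common law $\widetilde\mu$, such that*

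$$
\max_{j\le M}\Pr(\widehat Z_j\ne Z_j)\le C\Delta,\qquad
\mathrm{KL}(\mu_\pi\|\widetilde\mu)\le C\Delta,\qquad
\mathrm{TV}(\mu_\pi,\widetilde\mu)\le C\tau .
$$

Under a correct ranking, the expected number of outputs that differ from the i.i.d. sample is $O(\log^5n)$. The kernel may be deterministic, discontinuous, or reducible, and the score need not evolve as a Markov chain.

The proof, in Appendix B, uses monotonicity only to bound a sum of oscillations. The theorem therefore remains true if $\mathcal V_B$ is enlarged to all $[0,B]$-valued transformations with total variation at most $B$.

### 5.2 Accuracy and calibration error

**Theorem 5.2 (Oracle inequalities).** *For large $n$, every $B\ge1$, every problem with $H\le n$, and every fixed reward with $\|r\|_\infty\le1$,*

$$
\begin{aligned}
\mathbb E\|\widehat\omega_{\rm st}-w_\pi\|_1&\le CB\{(H/n)^{1/3}+\tau\},\\
\mathbb E\,\mathrm{Cal}_1(\widehat\omega_{\rm st})&\le CB\{n^{-1/3}+H^{-1/3}\tau\},\\
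\mathbb E|\widehat V(r)-V_\pi(r)|&\le C\{(BH/n)^{1/2}+\tau\}.
\end{aligned}
$$

The approximation term $\sqrt{H\varepsilon_B}$ has the same horizon dependence as in the FORE bound, although that bound takes the KL divergence in the opposite direction. The statistical term improves from $Hn^{-1/3}$ to $(H/n)^{1/3}$.

The calibration guarantee is not directly comparable with Theorem 5.1 of van der Laan and Kallus (2026a). It needs none of that theorem's regularity conditions, but it is in $L^1$ and includes an approximation term when the ranking is imperfect.

### 5.3 Minimax optimality

**Theorem 5.3 (Minimax rates).** *Fix $B\ge2$. For large $n$ and $4\le H\le n/\log^{10}n$,*

$$
\inf_{\widehat\omega}\sup_{\mathcal M_B}\mathbb E\|\widehat\omega-w_\pi\|_1\asymp\Big(\frac Hn\Big)^{1/3},
\qquad
\inf_{\widehat V}\sup_{\mathcal M_B,\ \|r\|_\infty\le1}\mathbb E|\widehat V(r)-V_\pi(r)|\asymp\Big(\frac Hn\Big)^{1/2},
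$$

*with constants depending only on $B$. The estimators of Section 4 attain these rates, and $\mathbb E\,\mathrm{Cal}_1(\widehat\omega_{\rm st})=O(n^{-1/3})$ uniformly over $\mathcal M_B$ and this range of $H$.*

*The lower bounds hold for every $H\ge4$, with $H/n$ replaced by $\min\{1,H/n\}$, even if $\nu$ and $\mu_0$ are known.*

At $H=n^{2/3}$, the isotonic recursion can have constant error. At the same horizon, stitching estimates the ratio at rate $n^{-1/9}$ and the value at rate $n^{-1/6}$. Approximate Bellman calibration is therefore compatible with optimal accuracy. Theorems 5.2 and 5.3 are proved in Appendix C.

## 6 Conclusion

Given a correct ranking and a bounded ratio, $n$ off-policy transitions provide order $n/H$ nearly exact draws from the target occupancy. This determines the minimax cost of monotone post-processing. Applying isotonic regression at every Bellman step loses a polynomial factor in the horizon, because the projection errors have a common sign.

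Several questions remain. We have not shown that Theorem 3.1 gives the exact worst-case rate of the isotonic recursion, and the minimax bounds differ by logarithms when $H$ is close to $n$. Our procedure takes $B$ as an input and assumes independent transitions. Its constants were chosen for the proofs, and we have not evaluated it empirically.

## Appendix A. Proof of long-horizon inconsistency

### A.1 Properties of the isotonic update

We use two standard facts (Robertson et al., 1988, Chapter 1). First, $\Pi$ preserves the coordinatewise order. Second, $z=\Pi y$ if and only if $z$ is nondecreasing, $\sum_ia_iz_i=\sum_ia_iy_i$, and

$$
\sum_{i>j}a_i(z_i-y_i)\ge0\quad\text{for every }j,\text{ with equality if }z_{j+1}>z_j. \tag{5}
$$

Following Crandall and Tartar (1980), preservation of order and mass gives

$$
\sum_ia_i(\Pi y-\Pi y')_{i,+}\le\sum_ia_i\{\Pi(y\vee y')-\Pi y'\}_i=\sum_ia_i(y_i-y_i')_+ .
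$$

Hence $\Pi$ is nonexpansive in the norm $\|x\|_a=\sum_ia_i|x_i|$. Since $\sum_jc_{ij}=a_i$, the map $\mathcal U$ in (2) is a $\gamma$-contraction in this norm. It preserves nonnegativity, so its unique fixed point is nonnegative.

### A.2 Construction and sampling event

Let $\eta>0$ be a small universal constant. In this appendix, $C$ does not depend on $\eta$. Set

$$
\ell=3\Big\lfloor\frac\eta3\min\{\sqrt H,n^{1/3}\}\Big\rfloor,\qquad
k=\Big\lfloor\frac{\eta n^{1/3}}\ell\Big\rfloor,\qquad
q=\frac1{2k\ell},\qquad \sigma=(nq)^{-1/2}.
$$

Then $\eta n^{1/3}/2\le k\ell\le\eta n^{1/3}$, and $\ell/\log n\to\infty$ uniformly over $H\ge\log^3n$. For large $n$,

$$
\frac{\ell^2}{H-1}\le2\eta^2,\qquad
\frac{\eta^{3/2}}2\min\{1,\sqrt Hn^{-1/3}\}\le\ell\sigma\le\frac{2\eta^{3/2}}k. \tag{6}
$$

There is one action. In increasing order of score, the states are two absorbing states $o_1,o_2$, each of $\nu$-mass $1/4$, followed by $k$ paths of $\ell$ states, each state having mass $q$. Within a path, the chain moves left or right with equal probability. An attempt to leave the path is replaced by staying in place.

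Let $w(o_1)=1/2$ and $w(o_2)=3/4$. On path $t$, let $w$ equal

$$
\theta_t=\frac54+\frac{2t-1}{8k}.
$$

Then $\int w\,d\nu=1$, and both $\nu$ and $w\nu$ are invariant. Taking $\mu_0=w\nu$ gives $w_\pi=w$. Let the score be $w$ plus an arbitrarily small positive multiple of the state's rank.

Index the states of a path by $1,\dots,\ell$, and put $u_j=c_{j,j+1}$ and $d_j=c_{j+1,j}$. Call edge $j$ *central* if $\ell/3\le j\le2\ell/3$. Write $a(E)=\sum_{i\in E}a_i$, and similarly $b(E)$.

**Lemma A.1 (Sampling event).** *With probability tending to one, uniformly over $H\ge\log^3n$, the following hold.*

*(a) Every state satisfies $|a_i/\nu_i-1|\le C\sigma\sqrt{\log n}\le1/2$, and every edge satisfies $u_j,d_j\in[q/4,q]$. At each absorbing state, $|b_i/a_i-w_i|\le C\sqrt{\log n/n}$.*

*(b) Every interval $E$ within path $t$ satisfies $|b(E)-\theta_ta(E)|\le q\ell\sigma$.*

*(c) On every path, $\sum_j(u_j-d_j)_+\le Cq\ell\sigma$.*

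*(d) The sum of $(u_j-d_j)_+$ over the central edges of all paths is at least $\sigma/48$.*

*Proof.* Parts (a) and (b) follow from Bernstein's inequality and a union bound over $O(n)$ events. In (b), the resulting deviation is $C\sqrt{\ell q\log n/n}=Cq\sigma\sqrt{\ell\log n}$, which is $o(q\ell\sigma)$.

For (c), fix a set $S$ of edges in one path. The sum $\sum_{j\in S}(u_j-d_j)$ is an average of $n$ independent centered variables in $[-1,1]$, each with variance at most $\ell q$. By Bernstein's inequality, it exceeds $Cq\ell\sigma$ with probability at most $e^{-3\ell}$. Take a union bound over the at most $k2^\ell$ choices of path and set, and maximize over $S$.

For (d), the symmetric variable $\xi=n(u_j-d_j)$ has $\mathbb E\xi^2=nq$ and $\mathbb E\xi^4\le4(nq)^2$. Hölder's inequality gives $\mathbb E|\xi|\ge\sqrt{nq}/2$, so $\mathbb E(u_j-d_j)_+\ge q\sigma/4$. The sum in (d) therefore has mean at least $k\ell q\sigma/12=\sigma/24$. Replacing one transition changes it by at most $2/n$, so the Efron–Stein inequality bounds its variance by $2/n$. Since $n\sigma^2=1/q\to\infty$, Chebyshev's inequality proves (d). ∎

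### A.3 The fixed point and the iterates

We work on the event of Lemma A.1. Let $r_1$ equal $1$ on the last third of each path, $-1$ on the first third, and zero elsewhere. Then $\int wr_1\,d\nu=0$.

**Lemma A.2 (Bias of the fixed point).** *For sufficiently small $\eta$ and large $n$, the fixed point $z$ of $\mathcal U$ satisfies $\int zr_1\,d\nu\ge\ell\sigma/288$.*

*Proof.* We solve each path separately and then check that the solutions fit together.

On path $t$, let $z$ be the fixed point of (2) restricted to that path. No transition enters or leaves the path, so preservation of mass gives $\sum_ia_iz_i=\sum_ib_i$. By (a) and (b), the $a$-weighted mean $\bar z$ satisfies $|\bar z-\theta_t|\le2\sigma$. Put $G=z_\ell-z_1$ and write

$$
T_j=\sum_{i>j}a_i(z_i-\bar z)+\sum_{i>j}(\bar za_i-b_i).
$$

The first sum lies in $[0,2q\ell G]$, because $z$ is nondecreasing. The second has absolute value at most $4q\ell\sigma$. Thus

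$$
-4q\ell\sigma\le T_j\le2q\ell G+4q\ell\sigma. \tag{7}
$$

Only the moves $j\to j+1$ and $j+1\to j$ cross edge $j$. Therefore

$$
\sum_{i>j}a_i\{z_i-y_i(z)\}=(1-\gamma)T_j-\gamma(u_jz_j-d_jz_{j+1}).
$$

By (5), this quantity is nonnegative and vanishes when $z_{j+1}>z_j$. Since $\gamma/(1-\gamma)=H-1$, this is exactly (3).

Sum (3) over the path. Using (a), (c), (7), and $0\le z_j\le2+G$, we get

$$
\frac q4G\le Cq\ell\sigma(2+G)+\frac{4q\ell^2\sigma}{H-1}.
$$

By (6), for small $\eta$ the term containing $G$ on the right can be absorbed, giving $G\le C\ell\sigma$. Reducing $\eta$ further gives $|z_i-\theta_t|<1/(8k)$ throughout the path.

Now concatenate the path solutions, and set $z_i=b_i/a_i$ at the absorbing states. Consecutive values $\theta_t$ differ by $1/(4k)$, so the resulting vector is nondecreasing. It satisfies (5) globally with $y=y(z)$, because the residual $a_i\{z_i-y_i(z)\}$ sums to zero on each component. It is therefore the fixed point of $\mathcal U$.

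On each path, $z_j\ge1$ and, by (7), $T_j\le Cq\ell^2\sigma$. Equations (3) and (6) give

$$
q(z_{j+1}-z_j)\ge(u_j-d_j)_+-C\eta^2q\sigma .
$$

Summing over the central edges and using (d) yields

$$
q\sum_{\rm paths}(z_{2\ell/3+1}-z_{\ell/3})\ge\frac\sigma{48}-C\eta^2\sigma\ge\frac\sigma{96}.
$$

By monotonicity, $\int zr_1\,d\nu$ is at least $\ell/3$ times the left side. ∎

*Proof of Theorem 3.1.* Since $\|1-z\|_a\le2$, contraction and (a) give $\|\widehat\omega^{(K)}-z\|_1\le4\gamma^K$. Hence

$$
\int(\widehat\omega^{(K)}-w)r_1\,d\nu\ge\frac{\ell\sigma}{288}-4\gamma^K. \tag{8}
$$

The absorbing states rule out early stopping. If $\Pi y$ jumps between its first two coordinates, then (5) gives $(\Pi y)_1=y_1$ and $(\Pi y)_2\le y_2$. In all cases, therefore,

$$
(\Pi y)_2-(\Pi y)_1\le(y_2-y_1)_+ .
$$

Let $g=b_{o_2}/a_{o_2}-b_{o_1}/a_{o_1}$, which is $1/4+O(\sqrt{\log n/n})$. Induction in (2) gives

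$$
\widehat\omega^{(K)}(o_2)-\widehat\omega^{(K)}(o_1)\le(1-\gamma^K)g.
$$

With $r_0=\mathbf 1_{\{o_1\}}-\mathbf 1_{\{o_2\}}$, it follows that

$$
\int(\widehat\omega^{(K)}-w)r_0\,d\nu\ge\frac{\gamma^K}{16}-C\sqrt{\frac{\log n}n}. \tag{9}
$$

Take $r=r_0+r_1/64$, so that $\|r\|_\infty\le1$. The terms containing $\gamma^K$ in (8) and (9) cancel. For large $n$, this leaves $\int(\widehat\omega^{(K)}-w)r\,d\nu\ge c\ell\sigma$ for every $K$. Together with (6), this proves the $L^1$ bound.

Finally, $\sum_ia_i\widehat\omega_i^{(K)}=1$. By (a), replacing $\nu$ with the empirical distribution changes $\int\widehat\omega^{(K)}r\,d\nu$ by at most $C\sigma\sqrt{\log n}=o(\ell\sigma)$. This proves the value bound. ∎

## Appendix B. Proof of the sampling reduction

We compare a walk with unlimited data to an oracle walk whose output has law exactly $\mu_\pi$. We then show that walks rarely reach a queue that could be exhausted. Write $\mu=\mu_\pi$ and $w=w_\pi$. We may assume $\Delta<\infty$.

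### B.1 Notation and the oracle walk

Each leaf mass is a sum of $(1+o(1))n_1/J$ consecutive spacings of a uniform sample of size $n_1$. Since $n_1/J\ge(\log^4n)/3$, binomial Chernoff bounds and a union bound show that the tree is balanced with probability at least $1-1/n$.

Condition on a balanced tree. Writing $p_D=p_h$ for a node $D$ of height $h$, we have

$$
\frac1{4J}\le p_D\,\nu(D)\le\frac1J. \tag{10}
$$

Let $\nu_D$ and $\mu_D$ be the conditional laws on $D$, with $\mu_D=\nu_D$ if $\mu(D)=0$. Put

$$
w_D=\frac{\mu(D)}{\nu(D)},\qquad \kappa_D=\mathrm{KL}(\mu_D\|\nu_D).
$$

The *free walk* starts at $Y_0\sim\mu_0$. At step $t$, it draws a height from $p$, selects the corresponding node $D_t\ni Y_t$, and draws $X_t\sim\nu_{D_t}$. With probability $1-\gamma$, it stops and outputs $X_t$. Otherwise, it draws $Y_{t+1}\sim P_\pi(\cdot\mid X_t)$. The *oracle walk* differs only in drawing $X_t\sim\mu_{D_t}$.

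Denote their laws by $\mathsf P$ and $\mathsf P^*$. A *visit* to $D$ is a time $t$ with $D_t=D$. Let $m(D)$ and $m^*(D)$ be the expected numbers of visits under the two laws. Under each law, the node sequence is a killed Markov chain.

Choose $v\in\mathcal V_B$ with $\int\phi(w,v)\,d\nu\le\varepsilon_B+1/n$, taking $v=w$ if $w\in\mathcal V_B$. Let $v_D=\sup_Dv$.

**Lemma B.1 (Comparison with the oracle).** *The oracle's output has law $\mu$, the expected occupation measure of its positions $Y_t$ is $H\mu$, and $m^*(D)=Hp_D\mu(D)$. With $\Lambda=\sum_Dm^*(D)\kappa_D$,*

$$
\mathrm{KL}(\mathsf P^*\|\mathsf P)=\Lambda,\qquad
\Lambda+H\sum_Dp_D\nu(D)\phi(w_D,v_D)\le C\Delta. \tag{11}
$$

*Moreover, $\mathrm{TV}(\mathsf P^*,\mathsf P)\le C\tau$.*

*Proof.* The oracle kernel $\mathsf K$ from $Y_t$ to $X_t$ satisfies $\mu\mathsf K=\sum_Dp_D\mu(D)\mu_D=\mu$. Thus (1) also holds with $\mathsf KP_\pi$ in place of $P_\pi$. Iterating it gives

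$$
H\mu=\sum_{t\ge0}\gamma^t\mu_0(\mathsf KP_\pi)^t,
$$

which proves the first three claims. The identity in (11) is the chain rule for KL divergence.

Direct expansion, followed by $v_D\ge v$ on $D$, gives

$$
\mu(D)\kappa_D+\nu(D)\phi(w_D,v_D)=\int_D\phi(w,v_D)\,d\nu
\le\int_D\phi(w,v)\,d\nu+\nu(D)\operatorname{osc}_Dv,
$$

where $\operatorname{osc}_Dv=\sup_Dv-\inf_Dv$. At each height, these oscillations sum to at most $B$. Multiply by $Hp_D$, sum over nodes, and use (10). The result is at most

$$
H\Big\{\varepsilon_B+\frac1n+\frac{B(L+1)}J\Big\}\le C\Delta .
$$

Pinsker's inequality now bounds the total variation by $C\sqrt\Delta$. If $w\in\mathcal V_B$, couple the draws of the two walks maximally until they first disagree. This gives

$$
\mathrm{TV}(\mathsf P^*,\mathsf P)\le\sum_Dm^*(D)\,\mathrm{TV}(\mu_D,\nu_D)
=\frac H2\sum_Dp_D\int_D|w-w_D|\,d\nu\le\frac{HB(L+1)}{2J}\le C\Delta. \qquad ∎
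$$

We will use the inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. In particular, every event $E$ satisfies

$$
\mathsf P(E)\le2\mathsf P^*(E)+2\Lambda. \tag{12}
$$

### B.2 Repeated visits by one walk

Call $D$ *regular* if it is not the root, $\mu(D)>0$, and $v_D/2\le w_D\le2v_D$. If $a>0$ and $a\notin[b/2,2b]$, then $\phi(a,b)\ge a/6$. The root has $m^*(D)=H/J$. Hence (11) gives

$$
\sum_{D\text{ irregular}}m^*(D)\le C\Delta. \tag{13}
$$

**Lemma B.2 (Escape from a regular node).** *Start the oracle at a visit to a regular node $D$. Let $e_D$ be the probability that it stops or visits an irregular node before returning to $D$. Then $e_D\ge1/(192L)$.*

*Proof.* For a node $A$, let $f(A)$ be the probability that the oracle started at $A$ reaches $D$ before stopping or visiting an irregular node. Time zero counts, so $f(D)=1$ and $f$ vanishes at irregular nodes. For a position $y$, put $f(y)=\sum_{A\ni y}p_Af(A)$.

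Run the oracle from $\mu_0$, let $T$ be its last step, and form the sequence

$$
(\xi_i)=\big(0,f(Y_0),f(D_0),\dots,f(Y_T),f(D_T),0\big).
$$

Both endpoints vanish, so

$$
\sum_i\xi_i(\xi_i-\xi_{i+1})=\frac12\sum_i(\xi_i-\xi_{i+1})^2 .
$$

By the definition of $f$, each term on the left has conditional mean zero given the past, except at a visit to $D$, where its conditional mean is $e_D$. The terms are bounded and the walk has finite expected length. Take expectations, and retain only the position-to-node steps on the right. Lemma B.1 gives

$$
m^*(D)e_D\ge\frac H2\sum_A\mathcal E_A,\qquad
\mathcal E_A=p_A\int_A\{f(y)-f(A)\}^2\,\mu(dy). \tag{14}
$$

Let $D=A_0\subset A_1\subset\dots\subset A_k$ be the successive ancestors of $D$ up to the first irregular one. The root is irregular, so $1\le k\le L$. We have $p_{A_{j+1}}\ge p_{A_j}/2$, and $(x-a)^2+(x-b)^2/2\ge(a-b)^2/3$ for all real $x,a,b$. Restricting both integrals to $A_j$ therefore gives

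$$
H(\mathcal E_{A_j}+\mathcal E_{A_{j+1}})\ge\frac{m^*(A_j)}3\{f(A_j)-f(A_{j+1})\}^2 .
$$

For $j<k$, regularity, (10), and $v_{A_j}\ge v_D$ imply

$$
m^*(A_j)\ge\frac{Hv_D}{8J}\ge\frac{m^*(D)}{16}.
$$

When we sum over $j$, each $\mathcal E_A$ occurs at most twice. Thus (14) yields

$$
e_D\ge\frac1{192}\sum_{j<k}\{f(A_j)-f(A_{j+1})\}^2\ge\frac1{192L}.
$$

The last step uses Cauchy–Schwarz and $f(A_0)-f(A_k)=1$. ∎

Set $\beta=\lceil192L\log n\rceil$. Let $\rho_D$ be the probability that the free walk, started at a visit to $D$, returns to $D$. Call $D$ *sticky* if $\rho_D>1-1/(2\beta)$.

**Lemma B.3 (Irregular and sticky nodes).** *The free walk visits an irregular or sticky node with probability at most $C\Delta$.*

*Proof.* Let $E$ be the event that a walk visits an irregular node or visits some node more than $\beta$ times. By (13), Lemma B.2, and the strong Markov property,

$$
\mathsf P^*(E)\le C\Delta+\sum_{D\text{ regular}}m^*(D)(1-e_D)^\beta\le C\Delta+H/n\le C\Delta .
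$$

Equations (11) and (12) give $\mathsf P(E)\le C\Delta$.

After its first visit to a sticky node, the free walk returns to that node at least $\beta$ times with probability at least $\{1-1/(2\beta)\}^\beta\ge1/2$. The probability of visiting a sticky node is therefore at most $2\mathsf P(E)$. ∎

### B.3 Total demand on a queue

A queue could also be exhausted by many different walks. Let $\mathcal O=\{D:m(D)>4m^*(D)\}$ be the set of *overloaded* nodes.

**Lemma B.4 (Overloaded nodes).** *The free walk visits $\mathcal O$ with probability at most $16\Lambda$.*

*Proof.* An *excursion* is a portion of the node sequence that starts at a visit to $\mathcal O$ and ends at the next such visit or when the walk stops. Let $\mathcal Z$ be the countable set of excursions that end by stopping. For $\zeta\in\mathcal Z$ starting at $D$, write $m_\zeta=m(D)$ and $m^*_\zeta=m^*(D)$. Let $g_\zeta$ and $g^*_\zeta$ be its probabilities for the free and oracle walks started at $D$.

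Summing over the time of the last visit to $\mathcal O$ shows that the free walk has final excursion $\zeta$ with probability $m_\zeta g_\zeta$. The same identity holds for the oracle. Hence $\mathsf P(\text{visit }\mathcal O)=\sum_\zeta m_\zeta g_\zeta$, and data processing gives

$$
\sum_{\zeta\in\mathcal Z}\Big(\sqrt{m_\zeta g_\zeta}-\sqrt{m^*_\zeta g^*_\zeta}\Big)^2\le\Lambda. \tag{15}
$$

Next, fix $D\in\mathcal O$. By the chain rule and data processing, the KL divergence of the oracle excursion law from the free excursion law, both started at $D$, is at most the oracle expectation of $\sum_t\kappa_{D_t}$ over the steps before the return to $\mathcal O$. Multiply by $m^*(D)$ and sum over $D\in\mathcal O$. This counts each step of an oracle walk at most once, so

$$
\sum_{\zeta\in\mathcal Z}\Big(\sqrt{m^*_\zeta g^*_\zeta}-\sqrt{m^*_\zeta g_\zeta}\Big)^2\le\Lambda. \tag{16}
$$

The triangle inequality in $\ell^2$, applied to (15) and (16), gives

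$$
\sum_\zeta g_\zeta\Big(\sqrt{m_\zeta}-\sqrt{m^*_\zeta}\Big)^2\le4\Lambda .
$$

Each summand is at least $m_\zeta g_\zeta/4$, which proves the claim. ∎

### B.4 Proof of Theorem 5.1

Condition on the node to which each transition is assigned. The queue entries are then independent, and an entry at $D$ has $X\sim\nu_D$ and $X^+\sim P_\pi(\cdot\mid X)$.

Whenever the algorithm meets an empty queue, complete that walk using auxiliary independent draws, without removing further entries. Every draw is either a previously unread entry or an auxiliary variable, so it has the prescribed law given all earlier steps. The completed walks are therefore i.i.d. free walks. Let $Z_j$ be their outputs. Lemma B.1 and data processing give the stated KL and total variation bounds.

It remains to bound the probability that walk $j$ meets an empty queue. If $n<640BH$, then $\Delta\ge1$ for large $n$, and there is nothing to prove. We may thus assume $M\le n/(640BH)$.

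Call a node *safe* if it is regular, not sticky, and not overloaded. By Lemmas B.3 and B.4, walk $j$ visits an unsafe node with probability at most $C\Delta$. For a safe node, (10) gives $m(D)\le8BH/J$. The number $N_D$ of visits by one free walk satisfies

$$
\Pr(N_D\ge t)=m(D)(1-\rho_D)\rho_D^{t-1},\qquad t\ge1 .
$$

Choose $e^\lambda=1+1/(4\beta)$. Then $\lambda\ge1/(5\beta)$ and $1-\rho_De^\lambda\ge(1-\rho_D)/2$, so

$$
\mathbb Ee^{\lambda N_D}=1+\frac{(e^\lambda-1)m(D)(1-\rho_D)}{1-\rho_De^\lambda}\le\exp\Big\{\frac{m(D)}{2\beta}\Big\}.
$$

Put $Q=n/(16J)$, so that $Mm(D)\le Q/5$. By Markov's inequality, the $M$ completed walks make at least $Q$ visits to $D$ with probability at most $e^{-Q/(10\beta)}$. By (10), the initial queue length is binomial with mean at least $2Q$. It falls below $Q$ with probability at most $e^{-Q/4}$.

There are fewer than $2J$ nodes, while $Q\ge(\log^4n)/16$ and $\beta\le C\log^2n$. For large $n$, the probability that any walk finds a safe queue empty is therefore at most $1/n$. Hence

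$$
\Pr(\widehat Z_j\ne Z_j)\le C\Delta+1/n\le C\Delta. \qquad ∎
$$

## Appendix C. Proofs of the risk bounds

### C.1 Proof of Theorem 5.2

An unbalanced tree contributes at most $CB/n$ to the first two risks and $2/n$ to the third. We may therefore condition on a balanced tree. We have $M\ge n/(1280BH)$, and Theorem 5.1 gives

$$
\Pr(\widehat Z_j\ne Z_j)\le\min\{1,C\Delta\}\le C\tau .
$$

Thus $\mathbb E|\widehat V(r)-V_\pi(r)|\le M^{-1/2}+C\tau$, which proves the value bound.

For the weights, put $\alpha=H^{-1/3}$ and define the population criteria

$$
F(\omega)=\sum_{I\in\mathcal P_0}\Big|\int(\omega-w_\pi)\mathbf 1_I\,d\nu\Big|,\qquad
R(\omega)=\sum_{I\in\mathcal P_1}|\mathcal I(\omega,\mathbf 1_I)|.
$$

The partition $\mathcal P(t)$ has at most $4t$ cells. Each cell is either a single score value or has $\nu$-mass at most $2/t$. Consequently,

$$
\sum_{I\in\mathcal P(t)}\nu(s\in I)\operatorname{osc}_I\omega\le\frac{2B}t\qquad(\omega\in\mathcal V_B). \tag{17}
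$$

**Uniform deviations.** Every $\omega\in\mathcal V_B$ equals $\int_0^B\mathbf 1\{\omega>u\}\,du$, and each set $\{\omega>u\}$ is an upper set in the score. Symmetrization and Doob's $L^2$ inequality for Rademacher partial sums, taken in decreasing score order, give for any event $E$

$$
\mathbb E\sup_{\omega\in\mathcal V_B}\big|(\mathbb P_2-\mathbb E)[\omega(X)\mathbf 1_E]\big|\le4B\sqrt{\frac{\Pr(E)}{n-n_1}} .
$$

Apply this to $E=\{s(X)\in I\}$ and $E=\{s(X^+)\in I\}$. By Cauchy–Schwarz, the sum over $\mathcal P(t)$ is at most $CB\sqrt{t/n}$.

Likewise, the summed errors of the cell frequencies have expectation at most $C\sqrt{t/n}$ for the initial sample. By Theorem 5.1, the corresponding bound for the synthetic sample, relative to $\mu_\pi$, is $C\sqrt{t/M}+C\tau$. Substituting the two values of $t$ gives

$$
\mathbb E\sup_{\omega\in\mathcal V_B}\Big\{\alpha|\widehat F(\omega)-F(\omega)|+|\widehat R(\omega)-R(\omega)|\Big\}\le CB(n^{-1/3}+\alpha\tau). \tag{18}
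$$

These deviations are combined by the triangle inequality, so the synthetic sample need not be independent of the other averages.

**Comparator.** Take $v$ as in Appendix B. The inequality $(a-b)^2\le2(a+b)\phi(a,b)$ and Cauchy–Schwarz give $\|v-w_\pi\|_1\le2\sqrt{B\Delta/H}$. This distance is zero if $w_\pi\in\mathcal V_B$, so in both cases it is at most $2B\alpha\tau$.

Let $\bar v$ equal the supremum of $v$ on each cell of $\mathcal P_1$. It is feasible in (4), and (17) gives

$$
\|\bar v-w_\pi\|_1\le2B(n^{-1/3}+\alpha\tau).
$$

We have $F(\bar v)\le\|\bar v-w_\pi\|_1$. Because $\mathcal I(w_\pi,\cdot)=0$, we also have $R(\bar v)\le2\|\bar v-w_\pi\|_1$. Optimality in (4) and (18) therefore yield

$$
\mathbb E\{\alpha F(\widehat\omega_{\rm st})+R(\widehat\omega_{\rm st})\}\le CB(n^{-1/3}+\alpha\tau). \tag{19}
$$

**The two risks.** Every function of $\widehat\omega_{\rm st}$ is constant on the cells of $\mathcal P_1$. Thus $\mathrm{Cal}_1(\widehat\omega_{\rm st})\le R(\widehat\omega_{\rm st})$, and (19) proves the calibration bound.

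Applying (17) on $\mathcal P_0$ to both $\widehat\omega_{\rm st}$ and $v$ gives

$$
\|\widehat\omega_{\rm st}-w_\pi\|_1\le F(\widehat\omega_{\rm st})+2\|v-w_\pi\|_1+4B(H/n)^{1/3}.
$$

Dividing (19) by $\alpha$ proves the accuracy bound. ∎

### C.2 Proof of Theorem 5.3

On $\mathcal M_B$, we have $\tau=BH\log^5n/n\le B\sqrt{H/n}$ in the stated range. The upper bounds and the calibration claim follow from Theorem 5.2.

For the lower bounds, take one action and $2k$ states ordered as $x_1,x_1',\dots,x_k,x_k'$, with $\nu$ uniform. Set

$$
\theta_j=\frac34+\frac{2j-1}{4k},\qquad \mu_0(x_j)=\frac{\theta_j}k,\qquad \mu_0(x_j')=0 .
$$

Fix $0<\delta\le1/(4k)$ and $t\in\{1,1+\delta\}^k$. Each $x_j'$ is absorbing. From $x_j$, the chain moves to $x_j'$ with probability $t_j/(H-1)$ and otherwise stays in place. Equation (1) gives

$$
w_\pi(x_j)=\frac{2\theta_j}{1+t_j},\qquad w_\pi(x_j')=\frac{2\theta_jt_j}{1+t_j}.
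$$

These two values are ordered and lie within $5\delta/8$ of $\theta_j$. Consecutive $\theta_j$ differ by $1/(2k)$, so all these problems belong to $\mathcal M_2$. They share the same $\nu$, $\mu_0$, and score.

Changing $t_j$ changes $w_\pi$ only on pair $j$, by at least $\delta/(3k)$ in $L^1(\nu)$. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence shows that the two sample laws have KL divergence at most

$$
\frac n{2k}\cdot\frac{\delta^2}{H-2}\le\frac{n\delta^2}{kH}. \tag{20}
$$

Take $k=\lceil(n/H)^{1/3}\rceil$ and $\delta=1/(4k)$. Then (20) is at most $1/16$, so the total variation distance is at most $1/2$. As in Assouad's lemma (Tsybakov, 2009, Chapter 2), the triangle inequality shows that the two expected losses on pair $j$ sum to at least $\delta/(6k)$. Averaging over $t$ and summing over $j$ bounds the maximal risk below by

$$
\frac\delta{12}\ge c\min\{1,(H/n)^{1/3}\}.
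$$

For the value, take $k=1$, $\delta=\tfrac14\min\{1,\sqrt{H/n}\}$, and $r=\mathbf 1_{\{x_1'\}}$. The two values $t_1/(1+t_1)$ differ by at least $\delta/5$, and (20) is again at most $1/16$. The same two-point argument gives maximal risk at least $\delta/20$. ∎
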